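# A Saddle-Point Proof of Stability for Optimal Control Problems with a Regular Second-order State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Hermant's stability theorem for nonlinear optimal control problems with a scalar, regular state constraint of second order, inactive at the initial time. The hypotheses are the strengthened Legendre-Clebsch condition and positivity of the second variation in the directions along which the linearized constraint vanishes on the support of the multiplier. The contact set is arbitrary. Under smooth perturbations that preserve the order of the constraint, stationary points exist, are locally unique and satisfy a uniform quadratic growth condition. They are Lipschitz continuous in $L^2$, and Hölder continuous with exponent $2/3$ in $L^\infty$, as functions of the parameter. The proof rescales the constraint so that the Lagrangian becomes locally convex, and then applies the classical minimax theorem. It needs no generalized implicit function theorem and no auxiliary linear-quadratic problem.

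**Key-words:** Optimal control, second-order state constraint, Lipschitz stability, alternative multipliers, convexification, saddle point.

## 1 Introduction

We study how the solution of an optimal control problem depends on a parameter, when the dynamics is an ordinary differential equation and the state is subject to a constraint of second order. Estimates of this kind underlie continuation methods and error bounds for discretizations. There are two obstacles. The problem is smooth in $L^\infty$, while its second variation can be coercive only in $L^2$. Moreover, the multiplier of the constraint is only a measure.

For constraints of first order the multiplier is more regular (Hager [6]). Malanowski [11] and Dontchev and Hager [4] used this fact to prove Lipschitz stability with variants of Robinson's strong regularity [15], and Malanowski [12] later weakened the second-order hypothesis. For constraints of higher order, shooting methods give stability when the structure of the contact set is prescribed [13, 2].

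Hermant [8, Th. 4.3] removed this restriction for second-order constraints. Her proof, the only one we know of, has three stages. Uniform quadratic growth is derived from the convergence of the multipliers and the limiting behavior of their supports. A stability theory for linear-quadratic problems is then built on [3, Th. 5.17], which rests on Ekeland's principle. Finally, the implicit function theorem of [4] is applied in a metric space of Lipschitz controls and of multipliers whose derivatives have bounded variation. This last stage requires bounds on the time derivatives of the linearized solutions and of the linearization error.

We prove the whole of Hermant's theorem by working directly on the nonlinear problem. Three observations replace the stages above.

1. Writing the constraint $g\le0$ as $(e^{\gamma g}-1)/\gamma\le 0$ changes neither the stationary points nor their multipliers. For large $\gamma$, it makes the Lagrangian strongly convex, for the $L^2$ norm, on an $L^\infty$ ball. Uniform quadratic growth is then immediate.
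2. The twice integrated multiplier is controlled by the stationarity equation near the contact set, and is affine away from it. One application of Gronwall's lemma estimates it on the whole time interval.
3. The minimax theorem gives a saddle point of the Lagrangian near the reference pair. A single inequality between two saddle points serves both to show that this point is stationary and to prove the Lipschitz estimate.

Convexifying a Lagrangian by transforming the constraints is a known device in finite dimensions. See Li [10] and Xu [18], and [5] for semi-infinite programs under the reduction approach. The exponential transformation is that of the exponential method of multipliers [1]. Rockafellar [16] relates sufficient optimality conditions to local convex-concave saddle points of augmented Lagrangians, and Hager and Mitter [7] developed duality for convex state-constrained problems. We take the alternative multipliers from [8] (see also [14]), and the interpolation between $L^2$ and $L^\infty$ from [4]. Our contribution is the proof that combines these ideas with observations 2 and 3. Besides calculus and Gronwall's lemma, it uses only weak compactness, separation of convex sets and the minimax theorem.

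Section 2 describes the problem and its perturbations. Section 3 states the second-order condition and rescales the constraint. Section 4 contains the theorem and the estimates from which it is deduced in section 5. Section 6 closes with some remarks.

## 2 Preliminaries

Let $\mathcal U:=L^\infty(0,T;\mathbb R^m)$. The reference problem, with control $u\in\mathcal U$ and state $y\in W^{1,\infty}(0,T;\mathbb R^n)$, is

$$
(\mathcal P)\qquad
\begin{aligned}
&\min\ \int_0^T\ell(u,y)\,\mathrm dt+\phi(y(T)),\\
&\dot y=f(u,y)\ \text{ a.e.},\qquad y(0)=y_0,\qquad g(y(t))\le0\ \text{ on }[0,T],
\end{aligned}
\tag{2.1}
$$

where $g$ is scalar. We make two standing assumptions.

**(A0)** $\ell$ and $\phi$ are $C^2$, $f$ is $C^3$ and Lipschitz continuous, and $g$ is $C^4$. The function $g^{(1)}:=g_yf$ does not depend on $u$.

**(A1)** $g(y_0)<0$.

Put $g^{(2)}(u,y):=g^{(1)}_y(y)f(u,y)$. Along any trajectory, the first two time derivatives of $g(y)$ are $g^{(1)}(y)$ and $g^{(2)}(u,y)$.

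**Notation.** Subscripts $u,y$ on the data denote partial derivatives. Gradients and costates are row vectors, and $D^2$ is the Hessian in $(u,y)$. The norms of $L^q$ and $W^{1,q}$ are $\|\cdot\|_q$ and $\|\cdot\|_{1,q}$. We write $\mathcal M_+$ for the finite nonnegative Borel measures on $[0,T]$, $|\lambda|$ for the mass of $\lambda\in\mathcal M_+$, and $\langle\lambda,w\rangle:=\int w\,\mathrm d\lambda$.

Let $y_u$ be the state produced by $u$, let $J(u)$ be its cost, and let $G(u):=g(y_u)\in C[0,T]$. These maps are $C^2$ on $\mathcal U$. The derivative of $u\mapsto y_u$ in the direction $v$ is the solution $z_v$ of

$$
\dot z=f_y(u,y_u)z+f_u(u,y_u)v,\qquad z(0)=0. \tag{2.2}
$$

### 2.1 Optimality conditions and assumptions

Set $H(u,y,p):=\ell(u,y)+pf(u,y)$ and $L(u,\lambda):=J(u)+\langle\lambda,G(u)\rangle$. The costate of an arbitrary pair $(u,\lambda)\in\mathcal U\times\mathcal M_+$ is the right-continuous solution of bounded variation of

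$$
-\mathrm dp=H_y(u,y,p)\,\mathrm dt+g_y(y)\,\mathrm d\lambda,\qquad p(T)=\phi_y(y(T)), \tag{2.3}
$$

where $y=y_u$. If $\dot w=f_yw+b$ and $w(0)=0$, integration by parts gives

$$
\int_0^T\ell_yw\,\mathrm dt+\phi_yw(T)+\langle\lambda,g_yw\rangle=\int_0^Tpb\,\mathrm dt .
$$

The first and second variations of the state correspond to $b=f_uv$ and $b=D^2f(v,z_v)^2$. Hence

$$
D_uL(u,\lambda)v=\int_0^TH_uv\,\mathrm dt, \tag{2.4}
$$

$$
D^2_{uu}L(u,\lambda)(v,v)=\int_0^TD^2H(v,z_v)^2\,\mathrm dt+\phi_{yy}(z_v(T))^2+\langle\lambda,g_{yy}(z_v)^2\rangle. \tag{2.5}
$$

The trajectory $(u,y_u)$ is a *stationary point* with *multiplier* $\lambda\in\mathcal M_+$ if

$$
D_uL(u,\lambda)=0,\qquad G(u)\le0,\qquad\langle\lambda,G(u)\rangle=0. \tag{2.6}
$$

In that case $\lambda$ is supported in the *contact set* $\{t:G(u)(t)=0\}$.

**Alternative formulation.** For any $(u,\lambda)\in\mathcal U\times\mathcal M_+$, define

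$$
\eta^1(t):=\lambda(]t,T]),\qquad \eta^2(t):=\int_t^T\eta^1(s)\,\mathrm ds=\int(s-t)_+\,\mathrm d\lambda(s), \tag{2.7}
$$

$$
p^2:=p-\eta^1g_y(y)-\eta^2g^{(1)}_y(y). \tag{2.8}
$$

The superscripts are indices, and $(p^2,\eta^2)$ are the *alternative multipliers*. (In [8], $\lambda$ is written $\mathrm d\eta$ with $\eta(T)=0$, and $\eta^1=-\eta$.) The last expression in (2.7) extends $\eta^2$ by zero to $t\ge T$. With this extension, $\lambda$ is the second distributional derivative of $\eta^2$ on $]0,\infty[$.

Let $\tilde H(u,y,p^2,\eta^2):=H(u,y,p^2)+\eta^2g^{(2)}(u,y)$. Along a trajectory, $\frac{\mathrm d}{\mathrm dt}g_y=g^{(1)}_y-g_yf_y$ and $\frac{\mathrm d}{\mathrm dt}g^{(1)}_y=g^{(2)}_y-g^{(1)}_yf_y$. When (2.8) is differentiated, the terms in $\mathrm d\lambda$ cancel and we find

$$
-\dot p^2=\tilde H_y(u,y,p^2,\eta^2),\qquad p^2(T)=\phi_y(y(T)). \tag{2.9}
$$

Also $\tilde H(\cdot,y,p^2,\eta^2)=H(\cdot,y,p)-\eta^1g^{(1)}(y)$, so that

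$$
\tilde H_u=H_u,\qquad\tilde H_{uu}=H_{uu}. \tag{2.10}
$$

For $w\in W^{2,\infty}(0,T)$, integrating Taylor's formula $w(s)=w(0)+s\dot w(0)+\int_0^T(s-t)_+\ddot w(t)\,\mathrm dt$ against $\lambda$ gives

$$
\langle\lambda,w\rangle=|\lambda|\,w(0)+\eta^2(0)\,\dot w(0)+\int_0^T\eta^2\ddot w\,\mathrm dt. \tag{2.11}
$$

Take $w=G(u)$. Up to a term independent of $u$, we see that $L(u,\lambda)$ is the cost of an unconstrained problem with integrand $\ell+\eta^2g^{(2)}$, whose costate equation is (2.9). The computation leading to (2.5), applied to that problem, yields

$$
D^2_{uu}L(u,\lambda)(v,v)=\int_0^TD^2\tilde H(v,z_v)^2\,\mathrm dt+\phi_{yy}(z_v(T))^2. \tag{2.12}
$$

**Assumptions.** Let $(\bar u,\bar y)$ be a local solution of $(\mathcal P)$ for the $L^\infty$ norm. Let $\Omega$ be its contact set, and $\Omega_\sigma:=\{t\in[0,T]:\operatorname{dist}(t,\Omega)<\sigma\}$. The constraint is assumed to be *regular*:

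**(A2)** There are $\beta,\sigma>0$ such that $|g^{(2)}_u(\bar u,\bar y)|\ge\beta$ a.e. on $\Omega_\sigma$.

Then $(\bar u,\bar y)$ is a stationary point with a unique multiplier $\bar\lambda$. This known fact is proved in Remark 4.3. Bars mark all quantities attached to $(\bar u,\bar\lambda)$. The next assumption is the strengthened Legendre-Clebsch condition.

**(A3)** There is $\alpha>0$ such that $H_{uu}(\bar u,\bar y,\bar p)\ge\alpha I$ a.e. on $[0,T]$.

### 2.2 Perturbed problems

Let $\mu$ range over an open subset of a Banach space. Problem $(\mathcal P^\mu)$ is (2.1) with data $\ell^\mu,\phi^\mu,f^\mu,g^\mu,y_0^\mu$. We define $J^\mu,G^\mu,L^\mu,\tilde H^\mu$ accordingly.

**Definition 2.1.** The family $(\mathcal P^\mu)$ is a *stable extension* of $(\mathcal P)$ if:

(i) it reduces to $(\mathcal P)$ at some parameter $\bar\mu$;

(ii) jointly in their arguments and in $\mu$, the maps $\ell^\mu,\phi^\mu,y_0^\mu$ are $C^2$, $f^\mu$ is $C^3$ and $g^\mu$ is $C^4$;

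(iii) $f^\mu$ is Lipschitz continuous in $(u,y)$, uniformly in $\mu$;

(iv) $(g^\mu)^{(1)}$ does not depend on $u$.

In [8] it is also assumed that $\bar u$ is continuous and that the highest derivatives of the data are locally Lipschitz. We shall not need this.

Fix a stable extension. By (iii), the values of $u$ and of its state stay in a fixed ball when $\|u-\bar u\|_\infty\le1$ and $\mu$ is near $\bar\mu$. This ball is compact. So there is $R_0\in\,]0,1]$ such that the data, $(g^\mu)^{(1)}$ and $(g^\mu)^{(2)}$ are bounded on it for $\|\mu-\bar\mu\|\le R_0$, together with their derivatives in $(u,y,\mu)$ up to order two.

By a *triple* we mean $x=(u,\lambda,\mu)$ with $\|u-\bar u\|_\infty\le1$, $\lambda\in\mathcal M_+$ and $\|\mu-\bar\mu\|\le R_0$. It determines $y$, $\eta^2$, $p^2$ and

$$
h:=\tilde H^\mu_u(u,y,p^2,\eta^2)\in L^\infty .
$$

By (2.4) and (2.10), $h$ is the gradient of $L^\mu(\cdot,\lambda)$ at $u$. Hats mark the quantities attached to a second triple $\hat x$, and we always write

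$$
\xi:=\eta^2-\hat\eta^2,\qquad\delta:=\|u-\hat u\|_2+\|\mu-\hat\mu\|,\qquad\omega(t):=\delta+\int_t^T|\xi(s)|\,\mathrm ds. \tag{2.13}
$$

The letter $C$ denotes constants that do not depend on the triples.

**Lemma 2.2.** *Let $K>0$. For all triples $x,\hat x$ with $\|\hat\eta^2\|_\infty\le K$, and for $q\in\{2,\infty\}$,*

$$
\|y-\hat y\|_{1,q}+\|p^2-\hat p^2\|_{1,q}\le C\big(\|u-\hat u\|_q+\|\xi\|_q+\|\mu-\hat\mu\|\big), \tag{2.14}
$$

$$
\big|h-\hat h-(u-\hat u)^\top S-\xi N\big|\le C\omega\quad\text{a.e.}, \tag{2.15}
$$

*where $C$ depends on $K$, and*

$$
S:=\int_0^1\tilde H^{\hat\mu}_{uu}\big(\hat u+s(u-\hat u),\hat y,\hat p^2,\hat\eta^2\big)\,\mathrm ds,\qquad N:=(g^\mu)^{(2)}_u(u,y)
$$

*satisfy $|S|,|N|\le C$.*

*Proof.* We have $|\dot y-\dot{\hat y}|\le C(|u-\hat u|+|y-\hat y|+\|\mu-\hat\mu\|)$ and $|y(0)-\hat y(0)|\le C\delta$. Gronwall's lemma gives $\|y-\hat y\|_\infty\le C\delta$. Applied to (2.9), it also bounds $\hat p^2$, and hence $S$, in terms of $K$.

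Put $\pi:=p^2-\hat p^2$. Since $\tilde H^\mu$ is affine in the multipliers,

$$
\tilde H^\mu(\cdot,\cdot,p^2,\eta^2)=\tilde H^\mu(\cdot,\cdot,\hat p^2,\hat\eta^2)+\pi f^\mu+\xi\,(g^\mu)^{(2)} .
$$

Differentiating this identity in $y$ and using (2.9), we get

$$
|\dot\pi|\le C(|u-\hat u|+\delta+|\pi|+|\xi|),\qquad|\pi(T)|\le C\delta .
$$

Gronwall's lemma, backward in time, gives $|\pi|\le C\omega$. These bounds imply (2.14). Differentiating the same identity in $u$ shows that $h$ differs from $\tilde H^{\hat\mu}_u(u,\hat y,\hat p^2,\hat\eta^2)+\xi N$ by at most $C\omega$. The first term of this sum equals $\hat h+(u-\hat u)^\top S$, which proves (2.15). □

Note that only one of the two multipliers is required to be bounded.

## 3 The second-order condition and rescaling of the constraint

For $v\in L^2(0,T;\mathbb R^m)$, let $\mathcal Q(v)$ be the right-hand side of (2.5) at $(\bar u,\bar\lambda)$. The *strong second-order sufficient condition* of [8] is

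$$
\mathcal Q(v)>0\quad\text{for all }v\ne0\text{ such that }g_y(\bar y)z_v=0\text{ on }\operatorname{supp}\bar\lambda. \tag{3.1}
$$

We first apply a classical penalization argument for quadratic forms (cf. Hestenes [9]).

**Lemma 3.1.** *If (A3) and (3.1) hold, there are $\gamma,c>0$ such that*

$$
\mathcal Q(v)+\gamma\big\langle\bar\lambda,(g_y(\bar y)z_v)^2\big\rangle\ge4c\|v\|_2^2\qquad\text{for all }v\in L^2. \tag{3.2}
$$

*Proof.* Otherwise there are $v_k$ with $\|v_k\|_2=1$ and $\mathcal Q(v_k)+k\langle\bar\lambda,(g_y(\bar y)z_{v_k})^2\rangle<1/k$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2$, and so $z_{v_k}\to z_v$ uniformly. Since $\mathcal Q(v_k)$ is bounded, $\langle\bar\lambda,(g_y(\bar y)z_v)^2\rangle=0$. Thus the continuous function $g_y(\bar y)z_v$ vanishes on $\operatorname{supp}\bar\lambda$.

Write $\mathcal Q(v)=\int_0^Tv^\top H_{uu}v\,\mathrm dt+\mathcal Q_1(v)$. The integral is weakly lower semicontinuous by (A3). Every term of $\mathcal Q_1$ contains a factor $z_v$, so $\mathcal Q_1(v_k)\to\mathcal Q_1(v)$. Therefore $\mathcal Q(v)\le0$, and $v=0$ by (3.1). But then $\mathcal Q(v_k)\ge\alpha+\mathcal Q_1(v_k)\to\alpha$, which contradicts $\mathcal Q(v_k)<1/k$. □

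The added term in (3.2) can be produced by rewriting the constraint.

**Proposition 3.2.** *Assume (A2), (A3) and (3.1), and take $\gamma,c$ from Lemma 3.1. In a stable extension, replace $g^\mu$ by*

$$
\check g^\mu:=(e^{\gamma g^\mu}-1)/\gamma .
$$

*For every $\mu$, the feasible set, the stationary points and their multipliers $\lambda$ (hence also $\eta^2$) are unchanged. The new family is a stable extension of the new reference problem. The latter satisfies (A0)–(A3), and its quadratic form satisfies*

$$
\mathcal Q(v)\ge4c\|v\|_2^2\qquad\text{for all }v\in L^2. \tag{3.3}
$$

*Proof.* We omit $\mu$. The functions $g$ and $\check g$ have the same sign and the same smoothness. Where they vanish,

$$
\check g_y=g_y,\qquad\check g_{yy}=g_{yy}+\gamma\,g_y^\top g_y .
$$

Multipliers are supported in the contact set. So the solutions of (2.6) and their costates (2.3) are unchanged, and (A3) is preserved. By (2.5), the new quadratic form is the left-hand side of (3.2). Finally, $\check g^{(1)}=e^{\gamma g}g^{(1)}$ does not depend on $u$, and $\check g^{(2)}_u=e^{\gamma g}g^{(2)}_u$. Hence (A2) holds with another $\beta$. □

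## 4 Stability analysis

The following is Theorem 4.3 of [8]. Its proof is completed in section 5.

**Theorem 4.1.** *Let (A0)–(A1) hold, and let $(\bar u,\bar y)$ be a local solution of $(\mathcal P)$ satisfying (A2), (A3) and (3.1). For every stable extension $(\mathcal P^\mu)$ there are $c,\rho,\kappa,\tilde\kappa>0$ and a neighborhood $\mathcal N$ of $\bar\mu$ with the following properties.*

*For $\mu\in\mathcal N$, problem $(\mathcal P^\mu)$ has exactly one stationary point $(u^\mu,y^\mu)$ with $\|u^\mu-\bar u\|_\infty<\rho$, and its alternative multipliers $(p^{2,\mu},\eta^{2,\mu})$ are unique. For $\mu,\mu'\in\mathcal N$,*

$$
\|u^\mu-u^{\mu'}\|_2+\|y^\mu-y^{\mu'}\|_{1,2}+\|p^{2,\mu}-p^{2,\mu'}\|_{1,2}+\|\eta^{2,\mu}-\eta^{2,\mu'}\|_2\le\kappa\|\mu-\mu'\|, \tag{4.1}
$$

$$
\|u^\mu-u^{\mu'}\|_\infty+\|y^\mu-y^{\mu'}\|_{1,\infty}+\|p^{2,\mu}-p^{2,\mu'}\|_{1,\infty}+\|\eta^{2,\mu}-\eta^{2,\mu'}\|_\infty\le\tilde\kappa\|\mu-\mu'\|^{2/3}. \tag{4.2}
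$$

*Furthermore, $(u^\mu,y^\mu)$ is a local solution of $(\mathcal P^\mu)$, and*

$$
J^\mu(u)\ge J^\mu(u^\mu)+c\|u-u^\mu\|_2^2\qquad\text{whenever }G^\mu(u)\le0\text{ and }\|u-\bar u\|_\infty<\rho. \tag{4.3}
$$

### 4.1 Stability of multipliers

In this subsection we use only that $(\bar u,\bar y)$ is feasible and satisfies (A2). By (A1), we can fix $\tau>0$ with $2\tau\le\min\{\sigma,T\}$ such that

$$
\Sigma:=\{t\in[0,T]:\operatorname{dist}(t,\Omega)\le\tau\}\subset[\tau,T].
$$

If $\Omega$ is empty, so is $\Sigma$. For $R\in\,]0,R_0]$, let

$$
B:=\{u\in\mathcal U:\|u-\bar u\|_\infty\le R\},\qquad P:=\{\mu:\|\mu-\bar\mu\|\le R\}.
$$

We take $R$ so small that, for all $(u,\mu)\in B\times P$,

$$
G^\mu(u)<0\ \text{ on }[0,T]\setminus\Sigma,\qquad|(g^\mu)^{(2)}_u(u,y)|\ge\beta/2\ \text{ a.e. on }\Omega_\sigma. \tag{4.4}
$$

**Proposition 4.2.** *For each $K>0$ there is $C_1\ge1$ with the following property. Let $x,\hat x$ be triples with controls in $B$, parameters in $P$ and measures supported in $\Sigma$. If $\|\hat\eta^2\|_\infty\le K$ and $h=\hat h=0$, then*

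$$
\|\xi\|_q\le C_1\big(\|u-\hat u\|_q+\|\mu-\hat\mu\|\big),\qquad q\in\{2,\infty\}. \tag{4.5}
$$

*Proof.* We claim that

$$
|\xi(t)|\le C\big(|u(t)-\hat u(t)|+\omega(t)\big)\qquad\text{for a.a. }t\in[0,T]. \tag{4.6}
$$

On $\Omega_\sigma$ this follows from (2.15) and (4.4). If $t\notin\Omega_\sigma$, the interval $]t,t+\tau[$ does not meet $\Sigma$. Then $\xi$, extended by zero beyond $T$, is affine on $[t,t+\tau]$, and so

$$
|\xi(t)|=\Big|\int_0^1(4-6s)\,\xi(t+\tau s)\,\mathrm ds\Big|\le\frac4\tau\int_t^T|\xi(s)|\,\mathrm ds\le\frac4\tau\,\omega(t).
$$

This proves (4.6). Since $-\dot\omega=|\xi|$ and $\omega(T)=\delta$, Gronwall's lemma gives $\omega\le C\delta$. Thus $|\xi|\le C(|u-\hat u|+\delta)$ a.e., and (4.5) follows. □

**Remark 4.3.** We can now justify the existence and uniqueness of $\bar\lambda$. No $v\in\mathcal U$ satisfies both $DJ(\bar u)v<0$ and $G(\bar u)+DG(\bar u)v<0$ on $[0,T]$, for then $\bar u+sv$ would be feasible and have lower cost for small $s>0$. Separation in $\mathbb R\times C[0,T]$ gives a nonzero pair $(\lambda_0,\lambda)\in\mathbb R_+\times\mathcal M_+$ with

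$$
\lambda_0DJ(\bar u)+\langle\lambda,DG(\bar u)\,\cdot\,\rangle=0,\qquad\langle\lambda,G(\bar u)\rangle=0 .
$$

Suppose that $\lambda_0=0$. Proposition 4.2, applied to the problem with zero cost and to the triples $(\bar u,\lambda,\bar\mu)$ and $(\bar u,0,\bar\mu)$, gives $\eta^2=0$. Hence $\lambda=0$, a contradiction. So $\bar\lambda:=\lambda/\lambda_0$ is a multiplier, and it is unique by (4.5).

### 4.2 Convexity of the Lagrangian

For the rest of section 4 we assume (A2), (A3) and the coercivity condition (3.3). Fix $K:=\|\bar\eta^2\|_\infty+1$. For $0<r\le R$, let

$$
\Lambda_r:=\{\lambda\in\mathcal M_+:\ \operatorname{supp}\lambda\subset\Sigma,\ \|\eta^2-\bar\eta^2\|_\infty\le r\}.
$$

Since $\Sigma\subset[\tau,T]$, every $\lambda\in\Lambda_r$ satisfies

$$
\tau|\lambda|\le\eta^2(0)\le K. \tag{4.7}
$$

Each map $\lambda\mapsto\eta^2(t)$ is linear and weak-\* continuous by (2.7). Therefore $\Lambda_r$ is convex and weak-\* compact, and it contains $\bar\lambda$.

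For $\lambda,\hat\lambda\in\Lambda_R$, (4.7) gives $|\dot\xi|\le K/\tau$. As $\xi(T)=0$, we have $|\xi(t)|^3\le3\int_t^T|\xi|^2|\dot\xi|\,\mathrm ds$, and so

$$
\|\xi\|_\infty\le C\|\xi\|_2^{2/3}. \tag{4.8}
$$

**Proposition 4.4.** *If $R$ is small enough, there is $C_2\ge1$ such that the following hold for all $x,\hat x\in B\times\Lambda_R\times P$.*

(i) *The Lagrangian is strongly convex in the control:*

$$
L^\mu(\hat u,\lambda)\ge L^\mu(u,\lambda)+\int_0^Th\,(\hat u-u)\,\mathrm dt+c\|\hat u-u\|_2^2. \tag{4.9}
$$

(ii) *If $\hat h=0$ and $h\,(u-\hat u)\le0$ a.e., then*

$$
\|u-\hat u\|_\infty\le C_2(\|\xi\|_\infty+\delta). \tag{4.10}
$$

*Proof.* By (2.14), $(u,y,p^2,\eta^2,\mu)$ is uniformly within $CR$ of $(\bar u,\bar y,\bar p^2,\bar\eta^2,\bar\mu)$, whose essential range is compact. Hence, as $R\to0$, the coefficients in (2.2) and (2.12) converge in $L^\infty$ to their reference values, uniformly in $x$. By Gronwall's lemma, $\|z_v\|_\infty\le C\|v\|_2$, and $z_v$ differs from its reference value by $o(1)\|v\|_2$ in $L^\infty$. It follows from (2.12) that

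$$
\big|D^2_{uu}L^\mu(u,\lambda)(v,v)-\mathcal Q(v)\big|\le o(1)\|v\|_2^2 .
$$

For small $R$, (3.3) then gives $D^2_{uu}L^\mu(u,\lambda)(v,v)\ge2c\|v\|_2^2$ on $B\times\Lambda_R\times P$. Taylor's formula on the segment $[u,\hat u]\subset B$ proves (i).

For the same reason, (A3) and (2.10) give $S\ge\frac\alpha2I$ a.e. when $R$ is small. Under the hypotheses of (ii), multiplying the vector in (2.15) by $u-\hat u$ yields

$$
\tfrac\alpha2|u-\hat u|^2\le C(|\xi|+\omega)\,|u-\hat u|\quad\text{a.e.}
$$

Since $\omega\le\delta+T\|\xi\|_\infty$, this proves (ii). □

From now on $R$, $C_1$ and $C_2$ are fixed.

### 4.3 Saddle points

Let $0<r\le R$ and $\mu\in P$. A pair $(u,\lambda)\in B\times\Lambda_r$ is a *saddle point* of $L^\mu$ if

$$
L^\mu(u,\lambda')\le L^\mu(u,\lambda)\le L^\mu(u',\lambda)\qquad\text{for all }(u',\lambda')\in B\times\Lambda_r .
$$

By convexity, the second inequality is equivalent to

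$$
\int_0^Th\,(u'-u)\,\mathrm dt\ge0\qquad\text{for all }u'\in B. \tag{4.11}
$$

We use the minimax theorem in the following form (see Sion [17]). *Let $X$ and $Y$ be nonempty compact convex subsets of Hausdorff topological vector spaces. If $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous in its first variable, and concave and upper semicontinuous in its second, then $F$ has a saddle point.*

**Lemma 4.5.** *Let $0<r\le R$ and $\mu,\hat\mu\in P$.*

(i) *$L^\mu$ has a saddle point in $B\times\Lambda_r$.*

(ii) *A pair in $B\times\Lambda_r$ that satisfies (2.6) for $(\mathcal P^\mu)$ is a saddle point of $L^\mu$. Conversely, a saddle point with $h=0$ and $\|\eta^2-\bar\eta^2\|_\infty<r$ satisfies (2.6).*

(iii) *If $(u,\lambda)$ and $(\hat u,\hat\lambda)$ are saddle points of $L^\mu$ and $L^{\hat\mu}$ respectively, then*

$$
\|u-\hat u\|_2^2\le C\|\mu-\hat\mu\|\big(\|u-\hat u\|_2+\|\xi\|_2\big). \tag{4.12}
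$$

*Proof.* (i) The set $B$ is convex and weakly compact in $L^2$. By (4.9), $L^\mu(\cdot,\lambda)$ is the supremum on $B$ of its tangent affine functions, which are weakly continuous. It is therefore convex and weakly lower semicontinuous. The function $L^\mu(u,\cdot)$ is affine and weak-\* continuous on $\Lambda_r$. So the minimax theorem applies.

(ii) If (2.6) holds, then (4.11) is trivial, and $\langle\lambda',G^\mu(u)\rangle\le0=\langle\lambda,G^\mu(u)\rangle$ for all $\lambda'\in\Lambda_r$. For the converse, recall that $\lambda$ maximizes $\langle\cdot,G^\mu(u)\rangle$ over $\Lambda_r$. Because $\|\eta^2-\bar\eta^2\|_\infty<r$, we stay in $\Lambda_r$ if we add to $\lambda$ a small Dirac mass at a point of $\Sigma$, or multiply $\lambda$ by a number close to $1$. The first variation gives $G^\mu(u)\le0$ on $\Sigma$, and the second gives $\langle\lambda,G^\mu(u)\rangle=0$. Outside $\Sigma$ the constraint holds by (4.4).

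(iii) We adapt to saddle points the usual comparison of two minimizers under quadratic growth [3, section 4.4]. By (4.9), (4.11) and the maximality of $\lambda$ and $\hat\lambda$,

$$
L^\mu(\hat u,\lambda)\ge L^\mu(u,\hat\lambda)+c\|u-\hat u\|_2^2,\qquad
L^{\hat\mu}(u,\hat\lambda)\ge L^{\hat\mu}(\hat u,\lambda)+c\|u-\hat u\|_2^2 .
$$

Add these inequalities. With $E:=L^\mu(\cdot,\lambda)-L^{\hat\mu}(\cdot,\lambda)$ and $w:=G^\mu(u)-G^{\hat\mu}(u)$, the result is

$$
2c\|u-\hat u\|_2^2\le E(\hat u)-E(u)+\langle\lambda-\hat\lambda,w\rangle .
$$

Now apply Lemma 2.2 to triples that differ only in the parameter. By (2.15), the gradient of $E$ is bounded in $L^\infty$ by $C\|\mu-\hat\mu\|$ throughout $B$. Hence

$$
E(\hat u)-E(u)\le C\|\mu-\hat\mu\|\,\|u-\hat u\|_2 .
$$

The functions $w,\dot w,\ddot w$ are differences of values of $g,g^{(1)},g^{(2)}$ for the same control. By (2.14), they are bounded in $L^\infty$ by $C\|\mu-\hat\mu\|$. On $[0,\tau]$ the function $\xi$ is affine, with slope $|\hat\lambda|-|\lambda|$. This slope and $\xi(0)$ are therefore bounded in absolute value by $C\|\xi\|_2$. So (2.11) gives

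$$
\langle\lambda-\hat\lambda,w\rangle=(|\lambda|-|\hat\lambda|)\,w(0)+\xi(0)\,\dot w(0)+\int_0^T\xi\ddot w\,\mathrm dt\le C\|\mu-\hat\mu\|\,\|\xi\|_2 ,
$$

and (4.12) follows. □

## 5 Proof of Theorem 4.1

It suffices to prove the theorem without the terms in $y$ and $p^2$ in (4.1)–(4.2). Indeed, these terms are then estimated by (2.14), applied to the original data. The remaining assertions involve only costs, feasible sets, stationary points and their multipliers $\lambda$ and $\eta^2$. None of these is affected by the rescaling of Proposition 3.2, so we may assume (3.3).

With $R,C_1,C_2$ as in section 4, put

$$
r:=\frac R{2C_2},\qquad\rho:=\frac r{2C_1}.
$$

All saddle points below are taken in $B\times\Lambda_r$.

*Step 1: Existence.* For each $\mu\in P$, choose a saddle point $(u,\lambda)$ of $L^\mu$. We compare it with $\hat x=(\bar u,\bar\lambda,\bar\mu)$, noting that $(\bar u,\bar\lambda)$ is a saddle point of $L^{\bar\mu}$ by Lemma 4.5(ii). The last factor in (4.12) is bounded, so $\delta\to0$ as $\mu\to\bar\mu$.

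In (4.11), take $u'$ equal to $\bar u$ on an arbitrary measurable set and to $u$ elsewhere. This shows that $h\,(u-\bar u)\le0$ a.e. By (4.10), for $\mu$ near $\bar\mu$,

$$
\|u-\bar u\|_\infty\le C_2(r+\delta)=R/2+C_2\delta<R .
$$

Thus $u$ is interior to $B$ in $L^\infty$, and (4.11) gives $h=0$. We may now apply (4.5), (4.8) and (4.10) in turn:

$$
\|\xi\|_2\le C_1\delta,\qquad\|\xi\|_\infty\le C\delta^{2/3},\qquad\|u-\bar u\|_\infty\le C(\delta^{2/3}+\delta). \tag{5.1}
$$

Hence there is a ball $\mathcal N$ centered at $\bar\mu$, of radius at most $\rho$, on which $h=0$, $\|\xi\|_\infty<r$ and $\|u-\bar u\|_\infty<\rho$. By Lemma 4.5(ii), $(u,y)$ is a stationary point of $(\mathcal P^\mu)$ for $\mu\in\mathcal N$.

*Step 2: Every nearby stationary point is a saddle point.* Let $\mu\in\mathcal N$, and let $(u,\lambda)$ be any solution of (2.6) for $(\mathcal P^\mu)$ with $\|u-\bar u\|_\infty<\rho$. By (4.4), $\lambda$ is supported in $\Sigma$. Proposition 4.2, with $\hat x=(\bar u,\bar\lambda,\bar\mu)$ and $q=\infty$, gives

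$$
\|\eta^2-\bar\eta^2\|_\infty\le2C_1\rho=r .
$$

So $\lambda\in\Lambda_r$, and $(u,\lambda)$ is a saddle point by Lemma 4.5(ii).

*Step 3: Uniqueness and stability.* Take two pairs $(u,\lambda)$ and $(\hat u,\hat\lambda)$ as in Step 2, for parameters $\mu,\hat\mu\in\mathcal N$. By (4.12) and (4.5),

$$
\delta^2\le2\|u-\hat u\|_2^2+2\|\mu-\hat\mu\|^2\le C\|\mu-\hat\mu\|\,\delta ,
$$

so $\delta\le C\|\mu-\hat\mu\|$. Since $h=\hat h=0$, the estimates (5.1) hold for these two pairs, with $\hat u$ in place of $\bar u$. For $\mu=\hat\mu$ they give $u=\hat u$ and $\eta^2=\hat\eta^2$, which proves the uniqueness of the stationary point and of its multipliers. For arbitrary $\mu,\hat\mu$ in the bounded set $\mathcal N$, they give the bounds on $u$ and $\eta^2$ in (4.1) and (4.2).

*Step 4: Quadratic growth.* Let $\lambda^\mu\in\Lambda_r$ be the multiplier of $u^\mu$. If $u\in B$ and $G^\mu(u)\le0$, then (4.9) and (2.6) give

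$$
J^\mu(u)\ge L^\mu(u,\lambda^\mu)\ge L^\mu(u^\mu,\lambda^\mu)+c\|u-u^\mu\|_2^2=J^\mu(u^\mu)+c\|u-u^\mu\|_2^2 .
$$

This proves (4.3). Since $\|u^\mu-\bar u\|_\infty<\rho$, it also shows that $(u^\mu,y^\mu)$ is a local solution. □

## 6 Conclusion and Remarks

Under the hypotheses of Theorem 4.1, the problem becomes a local convex-concave saddle point problem once the constraint is rescaled. In particular, condition (3.1), which takes the support of the multiplier into account, is no harder to treat than coercivity on the whole space.

The two norms play separate roles in the proof. The ball $B$ is small in $L^\infty$, which gives convexity, and weakly compact in $L^2$, which gives existence. The Legendre-Clebsch condition then shows, pointwise in time, that the bound defining $B$ is inactive. For this reason no control is ever differentiated in time, and the continuity of $\bar u$ need not be assumed.

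Like the theorem of [8], the result proved here concerns one constraint of second order. The extensions to several constraints and to higher orders suggested in [8, Remarks 2.1 and 2.2] are not treated.
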